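# Sharp Separation Rank Estimates for the Depth-to-Width Law of Softmax Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

The separation rank of a network measures how much interaction it can model between two parts of its input. For self-attention networks of width $d$, it is known to grow doubly exponentially with depth until the depth reaches about $\log d$, after which this growth stops. This *depth-to-width law* has guided the design of language models. However, it has only been proved with the softmax, the normalization layers and the activations removed.

We determine the law with all three present. We compute the double logarithm of the largest approximate separation rank up to a constant factor, jointly in the depth, head dimension, logit range, weight norms and context length. On long contexts, the logarithmic threshold turns out to be an artifact of linearization. With bounded weights and logits, doubly exponential growth continues up to depth $d^{1-\delta}$ for every $\delta>0$, and saturation occurs at depth of order $d\log d$. As an application, we show that no polynomial increase in depth, number of heads or weight size can make up for reducing the head dimension from $r$ to $o(r/\log r)$.

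## 1 Introduction

Anyone building a transformer (Vaswani et al., 2017) must divide a parameter budget between the depth $L$ and the width $d$. Levine et al. (2020) studied this choice through the *separation rank*, the number of products needed to write the output as $\sum_k a_k(X_A)\,b_k(X_{A^c})$ when the tokens are split into two groups. They showed that its logarithm grows essentially like $3^L$ while $L<\log_3 d$, and only polynomially in $L$ and $d$ afterwards. They argued, with experimental support, that this transition also governs standard transformers. Their analysis was used to choose the shape of Jurassic-1 (Lieber et al., 2021).

To our knowledge, it has remained open whether the law holds for softmax attention. The existing proof has three restrictions.

- **(i) Linearized Attention:** The softmax is deleted, so that the network is a polynomial of degree $3^L$.
- **(ii) Missing Components:** There are no normalization layers and no nonlinear feed-forward layers.
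- **(iii) Exact Rank:** The rank is computed exactly and without norm constraints. This is uninformative for softmax, because the kernel $e^{qk}$ already has infinite rank.

We remove all three. We study pre-normalized softmax transformers with norm-bounded weights. Let $S$ denote the largest rank needed to approximate such a network to a fixed uniform accuracy.

**Contributions.** Our main result (Theorem 3) gives matching bounds on $\log\log S$. In the simplest case, the weights, logits and number of heads are bounded by constants and the context length is unrestricted. Then, for every fixed $\delta\in(0,1)$,

$$
\log\log S\;\asymp\;\begin{cases} L, & \log d\le L\le d^{1-\delta},\\ d\log L, & L\ge d^{1+\delta}.\end{cases}\tag{DepthWidth}
$$

The theorem also covers the window between these regimes. Softmax transformers therefore do have a depth-to-width transition, but it occurs exponentially later than the linearized model predicts.

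*Shallow networks.* Below depth $\log d$, the linearized prediction has the right form. For analytic activations, a transformer is uniformly close to a polynomial of degree $C^L$, where $C$ depends on neither width nor context length. This gives $\log S\le C^L\log d$ (Theorem 2).

*Head dimension.* The saturation level is set by the dimension of a single head. This yields a lower bound against transformers of any depth, with no assumption of finite precision (Corollary 4).

### 1.1 Related Work

**Separation Rank.** The notion comes from numerical analysis (Beylkin and Mohlenkamp, 2002) and was applied to deep networks by Cohen and Shashua (2017). The analysis of Levine et al. (2020) was extended to low-rank embeddings by Wies et al. (2021), and to an approximate rank by Levine et al. (2022). All three papers treat linearized attention. Golowich et al. (2025) study a related approximate rank of the logits of language models.

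**Communication Bounds for Transformers.** Sanford et al. (2023), Peng et al. (2024) and Chen et al. (2024) obtain lower bounds by simulating finite-precision transformers with communication protocols. We also use a protocol, but its length does not depend on the context length. Our construction for large logits adapts the lookup by well-separated keys of Sanford et al. (2023). Amsel et al. (2024) separate low-rank from full-rank heads in one layer, and conjecture that depth does not close the gap on long contexts. Corollary 4 proves a statement of this kind for a different target and for uniform error.

**Regularity of Attention.** Lipschitz estimates like Lemma 5 are standard (Hahn, 2020; Edelman et al., 2022). Replacing the exponential by a polynomial is the basis of the fast attention algorithm of Alman and Song (2023). As in Limmer et al. (2024), we use a regularized normalization layer and propagate estimates of all orders through a block one component at a time. We propagate rates of polynomial approximation, which keeps our constants free of the dimension.

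## 2 Background and Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\mathbb B^d$ for its closed unit ball, and $\|\cdot\|$ for the operator norm of a matrix.

### 2.1 The Transformer Model

The input is $X=(x_1,\dots,x_N)\in(\mathbb B^d)^N$. Any positional information is part of the tokens. There are $H$ heads of dimension $r$, and $d=Hr$.

**Normalization.** We use $\nu(x)=x/\sqrt{1+|x|^2}$.

**Multi-Head Attention.** Head $h$ has matrices $Q_h,K_h,V_h\in\mathbb R^{r\times d}$. With $q_i=Q_h\nu(x_i)$, $k_j=K_h\nu(x_j)$ and $v_j=V_h\nu(x_j)$, it outputs

$$
\mathrm{head}^h_i=\frac{\sum_{j=1}^N e^{\langle q_i,k_j\rangle}v_j}{\sum_{j=1}^N e^{\langle q_i,k_j\rangle}}.
$$

**Transformer Block.** Given $O\in\mathbb R^{d\times d}$ and a feed-forward map $g:\mathbb R^d\to\mathbb R^d$, a block computes

$$
y_i=x_i+O\,(\mathrm{head}^1_i,\dots,\mathrm{head}^H_i),\qquad x_i'=y_i+g(\nu(y_i)).
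$$

**Transformer.** We apply $L$ blocks, each with its own parameters, and output $f(X)=\langle w,\nu(x_1^{(L)})\rangle$ with $|w|\le1$. The class $\mathcal T(L,H,r,\beta,B)$ consists of the networks whose blocks satisfy

$$
\|Q_h\|,\|K_h\|\le\sqrt\beta,\qquad \|V_h\|,\ \|O\|,\ \mathrm{Lip}(g)\le B .
$$

In particular, all logits lie in $[-\beta,\beta]$.

This is the usual architecture with regularized RMS normalization, after dividing the residual stream by $\sqrt d$. For weights of bounded operator norm, the standard $1/\sqrt r$ attention scaling corresponds to $\beta\asymp H\sqrt r$. The $1/r$ scaling of Yang et al. (2021) corresponds to $\beta\asymp H$.

### 2.2 Setting

**Definition (Approximate Separation Rank).** For $A\subseteq[N]$, let $\mathrm{sep}_\varepsilon(f;A)$ be the least $R\ge1$ for which there are real functions $a_k,b_k$ with

$$
\sup_X\Big|f(X)-\sum_{k=1}^R a_k(X_A)\,b_k(X_{A^c})\Big|\le\varepsilon .
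$$

Given $\bar N\le\infty$, let $S$ be the supremum of $\mathrm{sep}_\varepsilon(f;A)$ over $f\in\mathcal T(L,H,r,\beta,B)$, finite context lengths $N\le\bar N$, and sets $A\subseteq[N]$.

**Setting (Standing Assumptions).** Fix $\varepsilon\in(0,1/10]$, and assume $B\ge8$ and $\beta\ge\max\{8,H\}$. Both scalings above satisfy the last condition up to a constant. Define

$$
T=\beta+L\log(B\beta),\qquad D=\frac{T}{\log(eT/\beta)},
$$

$$
\Psi(s,n)=s\log\Big(1+\frac ns\Big)+n\log\Big(1+\frac sn\Big).
$$

Unless stated otherwise, the positive constants $c,C$ depend only on $\varepsilon$ and may change from line to line.

## 3 Main Results

### 3.1 Analytic Results: Upper Bounds on the Separation Rank

**Theorem 1 (Three Upper Bounds).** *For all $L,r,N\ge1$, all $f\in\mathcal T(L,H,r,\beta,B)$ and all $A\subseteq[N]$,*

$$
\log \mathrm{sep}_\varepsilon(f;A)\le\min\big\{d\,e^{CT},\ \ e^{C\Psi(r,D)},\ \ CNdT\big\}.
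$$

The factor $d$ in the first bound matters only when $T<\log d$. Higher-order smoothness reduces it to $\log d$.

**Theorem 2 (Dimension-Free Degree Bound).** *Let $\sigma$ be real analytic on $\mathbb R$ with $\sigma(0)=0$, for example GeLU, Swish or $\tanh$. Suppose that every feed-forward map is $g(z)=W_2\sigma(W_1z)$ with $\|W_1\|,\|W_2\|\le B$. There is $C_*=C_*(\beta,B,\sigma)$ such that, for every integer $t\ge1$, some polynomial of degree at most $C_*^Lt$ approximates $f$ within $2^{-t}$ on $(\mathbb B^d)^N$. Consequently,*

$$
\log\mathrm{sep}_\varepsilon(f;A)\le C(\beta,B,\sigma,\varepsilon)^L\log(2d).
$$

### 3.2 Expressivity Results: The Depth-to-Width Law

The three bounds of Theorem 1 are the only obstructions.

**Theorem 3 (Depth-to-Width Law for Softmax Transformers).** *There is an absolute constant $L_0$ with the following property. Let $L,r\ge L_0$ and $\bar N\ge(dT)^2$, and set*

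$$
\Phi=\min\Big\{\underbrace{T}_{\text{(I)}},\ \ \underbrace{\Psi(r,D)}_{\text{(II)}},\ \ \underbrace{\log\bar N}_{\text{(III)}}\Big\}.
$$

*Then $\log\log S\ge c\,\Phi$. This is attained on a balanced partition, by a network with one active head and no feed-forward layers. If $T\ge\log d$, then also $\log\log S\le C\,\Phi$.*

**Term (I): Gain.** A network can magnify a perturbation by $e^{O(T)}$. It therefore cannot distinguish a context from a random sample of $e^{O(T)}$ of its tokens.

**Term (II): Bandwidth.** At accuracy $e^{-O(T)}$, the exponential on $[-\beta,\beta]$ is a polynomial of degree $O(D)$. A head can therefore transmit only the moments of its keys up to that order. There are $e^{O(\Psi(r,D))}$ of them.

**Term (III): Context.** The two parts cannot share more information than their tokens contain.

For $\bar N=\infty$ and fixed $\delta$, we have $\Phi\asymp T$ when $T\lesssim r^{1-\delta}$, and $\Phi\asymp r\log T$ when $T\gtrsim r^{1+\delta}$. This gives (DepthWidth). The lower bound also applies to the class of Theorem 2. For that class, with $\beta,B,\sigma$ fixed,

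$$
cL\le\log\log S\le CL+\log\log d\qquad\text{for } L_0\le L\le d^{1-\delta}.
$$

**Corollary 4 (Depth Cannot Replace Head Dimension).** *For every large $r$, there is a single-head transformer $f$ of width $r$ and depth $O(r\log r)$, with $\beta=B=8$, and a context length on which the following holds. Suppose that a transformer with head dimension $r'$ and parameters $L',H',\beta',B'\le W$, where $W\ge8$, approximates $f$ uniformly within $1/20$. It may first apply an arbitrary position-dependent embedding to each token. Then*

$$
W\ge\exp(c\,r/r').
$$

*The same holds for some $f$ of constant depth with $\beta=r$.*

## 4 Discussion: Implications of Architecture Choices

**I) Softmax versus Linear Attention.** Suppose that each head is replaced by $\frac1N\sum_j\langle q_i,k_j\rangle v_j$ and everything else is kept. Then $\log\mathrm{sep}_\varepsilon$ is at most polynomial in $d$ and $T$ (Remark 6). The later transition is thus caused by the softmax, and not by our use of approximate rank.

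**II) Attention Scaling.** Saturation begins when $D\asymp r$. With bounded weights and boundedly many heads, this occurs at $L\asymp d\log d$ under the $1/r$ scaling, and at $L\asymp d$ under the standard scaling. If $\beta\ge r$, a network of constant depth is already in the saturated regime.

**III) The Role of Depth.** Depth enters the law only through $T$. Our construction uses two blocks to compare the two parts of the input, and all further blocks to amplify the result. Larger weights or logits can thus take the place of depth, as far as the order of $\log\log S$ is concerned.

**IV) Scope.** The results concern unmasked attention and the worst case over weights and inputs. They do not contradict experiments on trained models. If $\bar N$ is polynomial in $d$, Term (III) produces saturation at logarithmic depth, although the cause is then the context length.

## Appendix A. Notation and Supporting Results

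The function $\Psi$ is increasing in each argument and homogeneous of degree one. For integers $s,n\ge1$, we have $\binom{s+n}{s}\le e^{\Psi(s,n)}$. For real $s,n\ge1$,

$$
\log(1+s)+\log(1+n)\le\Psi(s,n)\le\min\Big\{s+s\log\big(1+\tfrac ns\big),\ n+n\log\big(1+\tfrac sn\big)\Big\}.\tag{1}
$$

Since $\beta\ge8$, and $1\le\log(ey)\le\min\{y,2\sqrt y\}$ for $y\ge1$, we also have

$$
\max\big\{\beta,\ \tfrac12\sqrt{\beta T},\ T/\log T\big\}\le D\le T.\tag{2}
$$

We use two published results.

**Fact A** (Bernstein; see Trefethen, 2013, Chapter 8). If a function is real analytic near a compact interval, its Chebyshev series converges uniformly and geometrically on a complex neighbourhood of that interval.

**Fact B** (Razborov, 2003; see also Sherstov, 2011). Let $\mathrm{Int}_M$ be the matrix indexed by $\xi,\chi\in\{0,1\}^M$ whose entry is $+1$ if $\sum_a\xi_a\chi_a\ge1$ and $-1$ otherwise. There is an absolute $c_0>0$ such that, for all large $M$, every real matrix entrywise within $1/3$ of $\mathrm{Int}_M$ has rank at least $2^{c_0\sqrt M}$.

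We say that Alice holds the tokens in $A$ and Bob holds the others. For the upper bounds, we may assume that $1\in A$ and $A^c\ne\varnothing$.

## Appendix B. Proofs of Theorems 1 and 2

We first bound the effect of small errors inside the network. We then compress Bob's input, first by sampling and then by exchanging moments. The last step treats analytic activations.

### B.1 Step 0 – Stability

A *weighted* transformer multiplies $e^{\langle q_i,k_j\rangle}$ by a fixed weight $\pi_j>0$ in both sums that define a head.

**Lemma 5.** *In a weighted or unweighted transformer, perturb every input token by at most $\delta_0$, and every head output in block $l$ by at most $\delta_l$. Then the output changes by at most $e^{3T}\sum_{l=0}^L\delta_l$.*

*Proof.* Measure states by $\max_i|x_i|$. The map $\nu$ is $1$-Lipschitz and bounded by $1$. A change of $\Delta$ in the state thus changes each logit by at most $2\beta\Delta$.

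The derivative of the softmax in direction $z$ has entries $p_j(z_j-\sum_kp_kz_k)$, so the softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. The weights $\pi_j$ only shift the logits. Each head output therefore changes by at most $B\Delta+4B\beta\Delta\le5B\beta\Delta$.

Since $H\le\beta$, a block has Lipschitz constant at most $(1+B)(1+5B^2\beta^{3/2})\le(B\beta)^3$. Perturbing its heads by $\delta_l$ changes its output by at most $(1+B)B\sqrt H\,\delta_l\le(B\beta)^3\delta_l$. Sum over the blocks and use $(B\beta)^{3L}\le e^{3T}$. ∎

Let $\mathcal N\subset\mathbb B^d$ be a net of radius $\delta_0=\varepsilon e^{-3T}/2$, with $\log|\mathcal N|\le CdT$. Rounding Bob's tokens to $\mathcal N$ changes $f$ by at most $\varepsilon/2$. The resulting function has separation rank at most $|\mathcal N|^N$. This proves the third bound of Theorem 1.

### B.2 Step 1 – The Gain Bound

We use Maurey's sampling argument. Fix $X$, and draw $m$ independent uniform indices from $A^c$. Consider the weighted transformer on Alice's tokens, each with weight $1$, and the sampled tokens, each with weight $|A^c|/m$. The weights sum to $N$.

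The states of these tokens in the *original* network form a perturbed run of the weighted network. The perturbation $\delta_l$ is the largest difference between an original head output and its weighted version, both computed from the original states. These states do not depend on the sample.

Fix a block and a head. Let $\phi(k)=(k^{\otimes n}/\sqrt{n!})_{n\ge0}$. Then $\langle\phi(q),\phi(k)\rangle=e^{\langle q,k\rangle}$, and $|\phi(q_i)|,|\phi(k_j)|\le e^{\beta/2}$. Put

$$
\mu=\frac1N\sum_j\phi(k_j)\otimes(1,v_j),
$$

and let $\tilde\mu$ be its weighted version. It is unbiased, so a variance computation in Hilbert space gives $\mathbb E|\tilde\mu-\mu|\le2Be^{\beta/2}/\sqrt m$.

Pairing $\mu$ with $\phi(q_i)$ gives the denominator and numerator of the head, each divided by $N$. For all $i$ simultaneously, replacing $\mu$ by $\tilde\mu$ changes each of them by at most $e^{\beta/2}|\tilde\mu-\mu|$. Both denominators are at least $e^{-\beta}$, and head outputs have norm at most $B$. Hence the head output changes by at most $2Be^{3\beta/2}|\tilde\mu-\mu|$. Summing over heads,

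$$
\mathbb E\,\delta_l\le4HB^2e^{2\beta}/\sqrt m .
$$

Since $L$, $H$, $\beta$ and $\log B$ are at most $T$, some $m\le e^{CT}$ gives $e^{3T}\sum_{l\ge1}\mathbb E\delta_l\le\varepsilon/2$.

Let $Y\in\mathcal N^m$ be the rounded sample, and let $F(X_A,Y)$ be the output of the weighted network on it. By Lemma 5, $f(X)$ is within $\varepsilon$ of

$$
\mathbb E\,F(X_A,Y)=\sum_{y\in\mathcal N^m}F(X_A,y)\,\mathbb P(Y=y).
$$

The probabilities depend only on $X_{A^c}$. Thus $\log\mathrm{sep}_\varepsilon\le CmdT\le de^{CT}$, which is the first bound of Theorem 1.

### B.3 Step 2 – The Bandwidth Bound

Alice and Bob simulate the network, each keeping the states of their own tokens. By Lemma 5, it suffices to compute each head from the current states within $\varepsilon e^{-3T}/L$. For this, it suffices to compute

$$
\frac1N\sum_je^{\langle q_i,k_j\rangle}(1,v_j)\tag{3}
$$

within $\zeta=e^{-C_1T}$, for a large constant $C_1$. Indeed, the approximate denominator is then at least $e^{-\beta}/2$, so the error in the ratio is at most $4Be^\beta\zeta$.

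Let $n=\lceil C_2D\rceil$ with $C_2\ge2e^{3/2}$. By (2), $n/(e\beta)\ge\sqrt{eT/\beta}$. On $[-\beta,\beta]$, the Taylor polynomial of degree $n$ of the exponential therefore has error at most

$$
e^\beta(e\beta/n)^n\le e^{\beta}\exp\big(-\tfrac12C_2D\log(eT/\beta)\big)=e^{\beta-C_2T/2}.
$$

For large $C_2$, it follows that (3) is within $\zeta/2$ of

$$
\sum_{\alpha\in\mathbb N^r,\ |\alpha|_1\le n}\frac{(\sqrt\beta\,q_i)^\alpha}{\alpha!}\,\mu_\alpha,\qquad\text{where}\quad\mu_\alpha=\frac1N\sum_j\Big(\frac{k_j}{\sqrt\beta}\Big)^\alpha(1,v_j).
$$

Each $\mu_\alpha$ is the sum of a part known to Alice and a part known to Bob, with entries in $[-B,B]$. The absolute values of the coefficients sum to at most $e^{\sqrt\beta|q_i|_1}\le e^{\beta\sqrt r}$. The players thus achieve total error $\zeta$ by exchanging their parts with $CT\sqrt r$ bits per entry.

All other operations are local. The whole protocol uses

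$$
\Gamma\le CLHr^{3/2}T\binom{r+n}{r}
$$

bits, and Alice ends with an $\varepsilon$-approximation of $f$.

The inputs that produce a given transcript form a product set, on which Alice's output depends only on $X_A$. Hence $\mathrm{sep}_\varepsilon\le2^\Gamma$. By homogeneity, (1) and (2),

$$
\log\Gamma\le\Psi(r,n)+C\log(rT)\le C\Psi(r,D).
$$

This completes the proof of Theorem 1. ∎

**Remark 6.** For the linear head $\frac1N\sum_j\langle q_i,k_j\rangle v_j$, Lemma 5 still holds. The players then need only exchange their parts of $\frac1N\sum_jk_jv_j^\top$, which gives $\log\mathrm{sep}_\varepsilon\le CLHr^2(T+\log r)$.

### B.4 Step 3 – Estimates of All Orders for Analytic Activations

In this step, every space consists of finite arrays of Euclidean vectors or scalars. It is normed by the largest entry and complexified entrywise. A map $F$ on $(\mathbb B^d)^N$ has *rate* $\varrho\ge1$ if, for each integer $t\ge1$, some real polynomial map $p_t$ of degree at most $\varrho t$ is uniformly within $2^{-t}$ of $F$.

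**Lemma 7 (Composition).** *Let $F$ have rate $\varrho$ and range $\mathcal K$. Suppose that there are real polynomial maps $G_t$ of degree at most $C_0t$ that are within $2^{-t}$ of $G$ on $\mathcal K$. Suppose also that they are bounded by $C_0$ on the complex $\delta$-neighbourhood of $\mathcal K$. Then $G\circ F$ has rate $C(C_0,\delta)\varrho$.*

*Proof.* Fix $m\ge1$ with $10\cdot2^{-m}<\delta$, and set

$$
F_z=p_m+\sum_{j\ge1}z^j(p_{m+j}-p_{m+j-1}),\qquad|z|<2 .
$$

Then $F_1=F$. For $|z|\le3/2$, the distance from $F_z$ to $F$ is at most $2^{-m}\big(1+3\sum_{j\ge1}(3/4)^j\big)<\delta$.

Expand $G_{t+1}(F_z)=\sum_{j\ge0}z^jR_j$. Cauchy's estimate bounds $R_j$ by $C_0(2/3)^j$. Each coordinate of $R_j$ is a linear combination of products of at most $C_0(t+1)$ coefficients of $F_z$, whose indices sum to $j$. The coefficient with index $i$ has degree at most $\varrho(m+i)$. Hence $\deg R_j\le\varrho\big(mC_0(t+1)+j\big)$.

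Set $z=1$ and keep the terms with $j\le J$, choosing $J=O(t)$ so that the tail is at most $2^{-t-1}$. The result has degree $O(\varrho t)$ and error at most $2^{-t}$. ∎

The lemma applies, with dimension-free constants, to two kinds of operation:

1. linear or bilinear maps of bounded norm, applied to bounded arguments;
2. a fixed real analytic function, applied entrywise to scalars in a fixed compact interval (by Fact A).

Forming a tuple of maps does not increase their largest rate.

*Proof of Theorem 2.* Here constants may depend on $\beta,B,\sigma$. The residual stream can grow with depth, so we instead track the unit vectors $(\nu_i,\tau_i)=(x_i,1)/\sqrt{1+|x_i|^2}$. An update $x_i\mapsto x_i+\Delta_i$ acts by

$$
(\nu_i,\tau_i)\mapsto\frac{(\nu_i+\tau_i\Delta_i,\tau_i)}{\ell_i},\qquad\ell_i^2=|\nu_i+\tau_i\Delta_i|^2+\tau_i^2=\frac{1+|x_i+\Delta_i|^2}{1+|x_i|^2}.
$$

We have $(1+|\Delta_i|)^{-1}\le\ell_i\le1+|\Delta_i|$, and every increment $\Delta_i$ is bounded by a constant. The update thus consists of boundedly many operations of the two kinds, with analytic function $y\mapsto y^{-1/2}$. The input is loaded by one such update from $x_i=0$.

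The attention increment is computed by the following operations:

- a bilinear map, giving the logits;
- the exponential on $[-\beta,\beta]$;
- row averages, followed by the reciprocal on $[e^{-\beta},e^\beta]$;
- bilinear averaging against the values, a product, and the output map.

For the feed-forward increment, write $\sigma(y)=y\psi(y)$ with $\psi$ real analytic. Apply $\psi$ to the entries of $W_1\nu_i$, which lie in $[-B,B]$. Then multiply entrywise by $W_1\nu_i$, and apply $W_2$. The entrywise product has norm one as a map $\ell_\infty\times\ell_2\to\ell_2$.

Each block therefore multiplies the rate by a constant, and $f$ has rate $C_*^L$.

Now take an $\varepsilon$-approximating polynomial of degree $k\le C_*^L\lceil\log_2(1/\varepsilon)\rceil$. Since $f$ is invariant under permutations of Bob's tokens, we may average the polynomial over them. As a function of $X_{A^c}$, it is then a linear combination of symmetrized monomials of degree at most $k$. Each such monomial can be taken to involve only Bob's first $k$ tokens. Thus $\mathrm{sep}_\varepsilon\le(kd+1)^k$. ∎

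## Appendix C. Proof of Theorem 3

The upper bound follows from Theorem 1, since $T\ge\log d$ and $\bar N\ge(dT)^2$.

For the lower bound, we build a network that decides whether two subsets of a set of $M\ge e^{c\Phi}$ *addresses* intersect. Two blocks produce a signal with the correct sign, and the remaining blocks amplify it. All constants in this appendix are absolute. By (1), $\Phi$ is as large as we wish once $L_0$ is large.

### C.1 Step 0 – Encoding and the First Block

Let $s=\lfloor r/3\rfloor$ and $b=\beta/8\ge1$. We use $2s+7\le d$ coordinates and write a state as

$$
x=\tfrac12(\mathsf q,\mathsf k,\mathsf z,\mathsf g,\mathsf o,\mathsf e,\mathsf p,\mathsf u,\mathsf v),\qquad\mathsf q,\mathsf k\in\mathbb R^s .
$$

Only the registers $\mathsf u,\mathsf v$ are ever modified, and both start at zero. Every token has $\mathsf o=1$ and $\mathsf e=\pm1$. The padding coordinate $\mathsf p$ is chosen so that every input token has norm one.

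Write $\hat x=\sqrt8\,\nu(x)$. Its coordinates are $\hat{\mathsf q}=\rho\,\mathsf q,\ \dots,\ \hat{\mathsf v}=\rho\,\mathsf v$, where

$$
\rho=\big(1+(\mathsf u^2+\mathsf v^2)/8\big)^{-1/2}.
$$

A block with one active head and $g=0$ can use logits $b\langle P\hat x_i,P'\hat x_j\rangle$, for any $r\times d$ matrices $P,P'$ of norm at most one. It can add to either register the attention average of any linear form in $\hat x_j$ of norm at most $B$. To do this, take $Q=\sqrt\beta P$ and $K=\sqrt\beta P'$, let the form be the only nonzero row of $V$, and let $O$ have a single nonzero entry $\sqrt2$.

Let $\mathcal M\subset\mathbb R^s$ be a set of $M$ unit vectors, and let $\xi,\chi\in\{0,1\}^{\mathcal M}$. Tokens come in *pairs* with opposite signs $\mathsf e$, and each player holds $N/4$ pairs. Coordinates that we do not specify are zero.

- For each $a\in\mathcal M$, Alice has a pair with $\mathsf k=a$ and $\mathsf z=\mathsf e\,\xi_a$. Her remaining pairs have $\mathsf k=0$ and $\mathsf z=0$.
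- Each of Bob's pairs has a query $\mathsf q\in\mathbb B^s$ and a weight $\omega\in[-1,1]$, both determined by $\chi$. The weight is encoded by $2\tanh\mathsf g=\omega$.

The first block uses logits $b\langle\hat{\mathsf q}_i,\hat{\mathsf k}_j\rangle+\hat{\mathsf g}_i\hat{\mathsf e}_j$ and adds the average of $2\hat{\mathsf z}_j$ to $\mathsf u$. At this point $\rho=1$. Summing over each pair shows that Alice's tokens receive $\mathsf u=0$, while Bob's tokens receive

$$
\mathsf u=\frac{\omega}{Z(\mathsf q)}\sum_{a\in\mathcal M}\xi_ae^{b\langle\mathsf q,a\rangle},\qquad Z(\mathsf q)=\sum_{a\in\mathcal M}e^{b\langle\mathsf q,a\rangle}+\frac N2-M.\tag{4}
$$

In particular, $|\mathsf u|\le|\omega|\le1$, and $Z(\mathsf q)$ does not depend on $\xi$.

Later blocks modify only $\mathsf v$. No query reads $\mathsf e$ or $\mathsf z$, so the two tokens of a pair always have equal registers.

### C.2 Step 1 – Amplification

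**Lemma 8.** *Let $\gamma\in(0,1]$. There is a sequence of at most $3+5\log(1/\gamma)/\log(B\beta)$ blocks with the following property. If all $\mathsf v_i$ have the same sign and $|\mathsf v_i|\ge\gamma$, then after these blocks the $\mathsf v$-coordinate of $\nu(x_1)$ has that sign and modulus at least $1/7$.*

*Proof.* Use logits $b\,\hat{\mathsf v}_i\hat{\mathsf e}_j$, and add the average of $B\hat{\mathsf e}_j$ to $\mathsf v$. By the pairing,

$$
\mathsf v_i\mapsto\mathsf v_i+B\,h(b\rho_i\mathsf v_i),\qquad h(t)=\frac{\sum_j\rho_j\sinh(t\rho_j)}{\sum_j\cosh(t\rho_j)}.
$$

The function $h$ is odd and increasing, since it is the derivative of the even convex function $\log\sum_j\cosh(t\rho_j)$. Hence signs are preserved and each $|\mathsf v_i|$ is nondecreasing.

Call a token *small* if $|\mathsf v_i|\le1$. A small token has $\rho_i^2\ge4/5$. If at least half of the tokens are small, then $h(t)\ge2t/(5\cosh1)\ge t/4$ on $[0,1]$. Every small token then gains at least $(B/5)\min\{b|\mathsf v_i|,1\}$ in modulus. So it either ceases to be small, or its modulus is multiplied by at least $1+B\beta/40\ge(B\beta)^{1/5}$.

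Repeat this block $1+\lceil5\log(1/\gamma)/\log(B\beta)\rceil$ times. Suppose that at least half of the tokens are still small. Then this held at every earlier block, and the growth estimate shows that no token is small, a contradiction. Thus more than half of the tokens have $|\mathsf v_j|>1$, and hence $|\hat{\mathsf v}_j|\ge2/\sqrt5$.

A final block adds the uniform average of $\hat{\mathsf v}_j$ to $\mathsf v$, giving $|\mathsf v_1|\ge1/\sqrt5$. The output coordinate then has modulus

$$
\frac{|\mathsf v_1|}{\sqrt{8+\mathsf u_1^2+\mathsf v_1^2}}\ge\frac1{\sqrt{46}}>\frac17 .\qquad∎
$$

### C.3 Step 2 (A) – Large Logits: The Case $T\le2\beta$

Put $\Theta=r\log(1+\beta/r)$. By (1) and (2), $\Phi\le\min\{2\beta,\Psi(r,2\beta)\}\le C\Theta$.

Let $\delta=\frac12(1+\beta/r)^{-1/4}$ and $\theta=\delta^2/2\le1/8$. A maximal $\delta$-separated subset of $\mathbb B^{s-1}$ has at least $\delta^{-(s-1)}\ge e^{c\Theta}$ points. Lifting it to a hemisphere gives unit vectors in $\mathbb R^s$ with pairwise inner products at most $1-\theta$. Moreover, $b\theta\ge\Theta/64$, because $\log(1+y)\le y/\sqrt{1+y}$.

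For a small constant $c_1$, we can therefore choose $M=\lfloor e^{c_1\Phi}\rfloor$ of these vectors with

$$
b\theta\ge\log(24M),\qquad N=4M\le\bar N .
$$

For each address $a$, Bob has one pair with $\mathsf q=a$ and $\omega=\chi_a$. Call its tokens *marked* if $\xi_a\chi_a=1$. In (4), the terms other than $a$ make up at most a fraction $2Me^{-b\theta}\le1/12$ of $Z(a)$. Hence marked tokens have $\mathsf u\in[11/12,1]$, and all other tokens have $\mathsf u\in[0,1/12]$. Every token has $\rho\ge0.94$.

The second block uses logits $b\,\hat{\mathsf o}_i\hat{\mathsf u}_j$ and adds the average of $\hat{\mathsf u}_j-\hat{\mathsf o}_j/2$ to $\mathsf v$. This value is at least $1/3$ on marked tokens and lies in $[-1/2,-1/3]$ on the others.

If no token is marked, then every $\mathsf v_i\le-1/3$. Otherwise, marked logits exceed unmarked logits by at least $b/2$. The unmarked tokens then have total attention weight at most $4Me^{-b/2}\le1/6$, so every $\mathsf v_i\ge1/6$.

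Thus all $\mathsf v_i$ have sign $\mathrm{Int}_M(\xi,\chi)$. Lemma 8 with $\gamma=1/6$ completes a network of at most eight blocks.

### C.4 Step 2 (B) – Large Gain: The Case $T>2\beta$

Now $T\le2L\log(B\beta)$. The logits may be too small for one query to single out one address. Instead, we combine several queries so that the contributions of all other addresses cancel exactly.

**Lemma 9 (Lattice Addresses).** *For integers $s\ge8$ and $n\ge1$, there is $m\in\{1,\dots,n\}$ such that at least $e^{c\Psi(s,n)}$ vectors in $\mathbb N^s$ have squared norm $m$.*

*Proof.* If $n\le16s$, take $m=\min\{n,\lfloor s/2\rfloor\}\ge n/48$. There are at least $(s/m)^m$ binary vectors with $m$ ones, and $s/m\ge\max\{2,s/n\}$.

If $n>16s$, let $J=\lfloor\sqrt{n/s}\rfloor\ge4$. The squared norms on $\{1,\dots,J\}^s$ lie in $\{1,\dots,sJ^2\}$, and $sJ^2\le n$. Some value is taken at least $J^{s-2}/s\ge J^{s/2}$ times.

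In both cases, the claim follows from the upper bound in (1). ∎

**Addresses.** Let $\kappa\le1/2$ be a small constant, fixed below, and put $n=\lfloor\kappa D\rfloor$. By (2), $n\ge1$ once $L_0$ is large in terms of $\kappa$. Monotonicity and homogeneity give $\Psi(s,n)\ge(\kappa/2)\Psi(r,D)$.

For a small constant $c_2\le1$, Lemma 9 thus supplies $M=\lfloor e^{c_2\kappa\Phi}\rfloor$ vectors of squared norm $m\le n$. Divide them by $\sqrt m$ to obtain $\mathcal M$. Inner products of distinct addresses lie in $\{1-k/m:1\le k\le m\}$. Set $N=4M(m+1)$. Since $M\le\sqrt{\bar N}$ and $8T\le dT\le\sqrt{\bar N}$, we have $N\le\bar N$.

**Interpolation.** Let $\lambda=\min\{1,b/m\}$ and define

$$
E(t)=\prod_{k=1}^m\frac{e^{\lambda(t-1)}-e^{-\lambda k/m}}{1-e^{-\lambda k/m}}=\sum_{k=0}^m\alpha_ke^{k\lambda t}.
$$

For addresses $a,a'$, the value $E(\langle a,a'\rangle)$ is $1$ if $a=a'$ and $0$ otherwise. Since $1-e^{-y}\ge y/2$ on $[0,1]$,

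$$
\sum_k|\alpha_k|\le\prod_{k=1}^m\frac{4m}{\lambda k}\le\Big(\frac{4e}{\lambda}\Big)^m .
$$

Put $\Omega=N(4e^2/\lambda)^m$ and $\eta=(N\Omega^3)^{-1/2}$. For each $a\in\mathcal M$ and $0\le k\le m$, Bob has a pair with

$$
\mathsf q=\frac{k\lambda}{b}\,a,\qquad\omega=\eta\,\chi_a\,\alpha_k\,Z(\mathsf q).
$$

These choices are admissible. Indeed, $|\mathsf q|\le1$ and $Z(\mathsf q)\le Ne^m$, so $|\omega|\le\eta\Omega\le1$. Let $I=\sum_a\xi_a\chi_a$. By (4),

$$
\sum_{j=1}^N\mathsf u_j=2\eta\sum_{a,a'}\chi_a\,\xi_{a'}\,E(\langle a,a'\rangle)=2\eta I .
$$

**The second block.** Add the uniform average of $\hat{\mathsf u}_j-(\eta/N)\hat{\mathsf o}_j$ to $\mathsf v$. We have $0\le1-\rho_j\le(\eta\Omega)^2/16$ and $|\mathsf u_j-\eta/N|\le2\eta\Omega$. Therefore, for every $i$,

$$
\big|N\mathsf v_i-\eta(2I-1)\big|\le N(\eta\Omega)^3/8=\eta/8 .
$$

So all $\mathsf v_i$ have sign $\mathrm{Int}_M(\xi,\chi)$ and modulus at least $\gamma=\eta/(2N)$.

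**Depth.** From $1\le m\le\kappa D\le\kappa T$ and $\log M\le\kappa T$, we obtain

$$
\log N\le4\kappa T,\qquad m\log(e/\lambda)\le\kappa D\log(8eT/\beta)\le4\kappa T .
$$

Hence $\log(1/\gamma)\le C_3\kappa T\le2C_3\kappa L\log(B\beta)$, where $C_3$ does not depend on $\kappa$. With Lemma 8, the network has at most $5+10C_3\kappa L$ blocks. Fix $\kappa\le1/(20C_3)$. The depth is then at most $L$ whenever $L\ge10$.

### C.5 Step 3 – Completing the Proofs of Theorem 3 and Corollary 4

In both cases, pad the network to depth $L$ with zero blocks and read out the $\mathsf v$-coordinate. Alice's tokens depend only on $\xi$, Bob's depend only on $\chi$, and the partition is balanced. The output has sign $\mathrm{Int}_M(\xi,\chi)$ and modulus in $[1/7,1]$.

An $\varepsilon$-approximation of separation rank $R$ therefore yields a matrix of rank at most $R$, with the signs of $\mathrm{Int}_M$ and moduli in $[1/25,11/10]$. By the Weierstrass theorem, a polynomial of some absolute degree $k_0$ approximates the sign function within $1/3$ on this range. Applying it entrywise gives a matrix of rank at most $(R+1)^{k_0}$. By Fact B,

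$$
(R+1)^{k_0}\ge2^{c_0\sqrt M}.
$$

For large $L_0$, it follows that $\log\log R\ge\frac13\log M\ge c\Phi$. This proves Theorem 3. ∎

For Corollary 4, take $H=1$, $B=8$ and $\bar N=\infty$. Choose either $\beta=8$ and $L=\lceil r\log r\rceil$, or $\beta=r$ and $L=L_0$. In both cases $D\asymp r$ and $\Phi\asymp r$. Theorem 3 gives $f$ and $A$ with $\log\log\mathrm{sep}_{1/10}(f;A)\ge cr$.

Let $f'$ be the approximating transformer. Raise $\beta'$ and $B'$ to $W$, so that the standing assumptions hold and $D'\le T'\le W+2W\log W$. A tokenwise embedding cannot increase separation rank. Theorem 1 and (1) therefore give

$$
cr\le\log\log\mathrm{sep}_{1/20}(f';A)\le C\Psi(r',D')\le Cr'\log W .\qquad∎
$$
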